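# Finite-Dimensional Lax Formulae for Two Classes of State-Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Tomlin derived Lax formulae for minimizing the largest, or the smallest, value of a cost over a time horizon under a state constraint. Their formulae optimize over control signals, and they left open the reduction to a finite-dimensional decision variable. This paper gives such a reduction for nonlinear problems with a compact control set, locally Lipschitz data, and dynamics of linear growth. No convexity or constraint qualification is assumed. For a state in $\mathbb R^n$, the solution of the Hamilton-Jacobi (HJ) equation is the infimum of a cost computed along one Hamiltonian trajectory. The infimum runs over a smoothing scale $\varepsilon$, a vector in $\mathbb R^{n+2}$ and, for the second class, the terminal time. At fixed $\varepsilon$ the error is $O(\varepsilon)$, with a constant that depends only on the horizon and on bounds for the data. Under Lee and Tomlin's convexity condition, every local minimizer at fixed $\varepsilon$ and terminal time is global. Examples show that, for $n\ge2$, no non-anticipating and locally Lipschitz family of curves with finitely many parameters can always attain the optimum.

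## I. Introduction

This paper concerns two classes of state-constrained optimal control problems. In the first, the control minimizes the largest value that the cost takes over a time horizon. In the second, it minimizes the smallest value. Both are described by HJ equations with obstacles [1], and the work needed to solve these on a grid grows exponentially with the state dimension $n$.

A Lax formula evaluates the solution at one point by optimization. Following Lee and Tomlin [1], we distinguish two steps. A *step-1* formula rewrites the problem using the convex conjugate of the Hamiltonian, and its decision variable is still a function of time. A *step-2* formula replaces that function by a vector of about the size of the state.

Step-2 formulae are classical when the Hamiltonian depends only on the costate [2], and Barron and Jensen [3] gave Hopf formulae for obstacle problems with such Hamiltonians. For state-dependent Hamiltonians, Chow et al. [4] conjectured that it suffices to minimize over the initial costate of a characteristic. Yegorov and Dower proved this for continuously differentiable Hamiltonians and terminal costs [5, Theorem 2.13]. For nonsmooth Hamiltonians they minimize over all solutions of a characteristic inclusion, which the initial costate need not determine [5, Theorem 3.8]. Neither theorem allows a state constraint or a maximum over time.

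With state constraints, step-1 formulae are known for a fixed terminal time [6], [7] and for the two classes above [1]; see also [8]. The step-2 formula is posed as future work in [1]. The difficulty is that the costate is driven by a measure, which the initial costate does not determine. Shooting methods therefore either start from a given sequence of constrained and free arcs [9] or use a barrier. For barriers, Malisani [10] proves subsequential convergence of stationary points, assuming $C^2$ data, an interiority condition, and constraint qualifications.

This paper gives step-2 formulae for both classes under Assumption 1 below, which asks only for a compact control set, locally Lipschitz data, and linear growth.

1. The HJ solution is an infimum over one scale $\varepsilon$, $n+2$ real variables and, for the second class, the terminal time. Every choice of the variables gives an upper bound. At fixed $\varepsilon$ the best choice is within $O(\varepsilon)$ of the solution (Theorems 1 and 2).
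2. Under a convexity condition implied by that of [1], the objective at fixed $\varepsilon$ and terminal time is convex after a change of coordinates (Theorem 3).
3. The constrained step-1 values of [1] are limits of minima computed by a finite recursion. The unknowns are $n+1$ real numbers for the first class, and $n$ real numbers and a stopping index for the second (Theorem 4).
4. For $n\ge2$, a non-anticipating and locally Lipschitz parametrization cannot always attain the optimum. On the examples that show this, the parameter precision our formulae need is of optimal order, in both $n$ and the accuracy, among parametrizations with equally short lookahead (Theorem 5).

The main idea is to smooth the whole HJ operator, including its obstacle, and to follow its Hamiltonian flow with time as a state. Conservation of energy then keeps the obstacle below a fixed level. A concentrated multiplier appears as a slowing of the clock, and the vector field stays bounded.

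Several ingredients are known: the auxiliary variable of Altarovici et al. [11], exact penalization of a differential inclusion [12], extremal aiming [13], Lasry-Lions regularization [14], and Poincaré's time transformation [15]. That a logarithmic barrier gives interior minimizers with integrable multipliers is familiar from interior point methods [10].

Section II states the problems, and Section III reviews the HJ equations and the step-1 formulae. Section IV gives the step-2 formulae, and Section V analyzes their convexity. Section VI gives the recursion, Section VII gives the examples, and Section VIII concludes. Proofs are in the Appendix.

## II. State-Constrained Optimal Control Problems

Fix $0\le t<T$ and $x\in\mathbb R^n$. A measurable control $\alpha:[t,T]\to A$ determines a trajectory by
$$\dot{\mathrm x}(s)=f(s,\mathrm x(s),\alpha(s)),\qquad \mathrm x(t)=x.\tag{1}$$

**Problem 1.** Subject to $c(s,\mathrm x(s))\le0$ on $[t,T]$, find
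$$\vartheta_1(t,x)=\inf_\alpha\max_{\tau\in[t,T]}\int_t^\tau L(s,\mathrm x,\alpha)\,ds+g(\tau,\mathrm x(\tau)).\tag{2}$$

**Problem 2.** Subject to $c(s,\mathrm x(s))\le0$ on $[t,\tau]$, find
$$\vartheta_2(t,x)=\inf_{\alpha,\ \tau\in[t,T]}\int_t^\tau L(s,\mathrm x,\alpha)\,ds+g(\tau,\mathrm x(\tau)).\tag{3}$$

The following is assumed throughout.

**Assumption 1.**

1. The set $A$ is a nonempty compact subset of a Euclidean space.
2. The functions $f,L,g,c$ are continuous, and locally Lipschitz in $(s,x)$ uniformly in $a\in A$.
3. For some $K_0$, $|f(s,x,a)|\le K_0(1+|x|)$.

All solutions of $\dot{\mathrm x}\in\operatorname{co}f(s,\mathrm x,A)$ from $(t,x)$ then stay in a closed ball $\mathcal B$. Let $K\ge2$ be such that, on $[t,T]\times\mathcal B$, the number $K/2$ bounds $|(f,L)|$ and the Lipschitz constants of $(f,L)$, $g$, and $c$ in $(s,x)$. Norms are Euclidean. The letter $C$ denotes positive constants that depend only on $K$ and $T$.

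## III. Hamilton-Jacobi Equations and Step-1 Lax Formulae

### A. Hamilton-Jacobi equations

As in [1], [11], append a variable $z\in\mathbb R$ to the state and write $y=(x,z)$. Define
$$F=(f,-L),\qquad \gamma(s,y)=g(s,x)-z,\qquad G_1=\max\{c,\gamma\},\qquad G_2=c,$$
and let $\mathcal T_1=\{T\}$ and $\mathcal T_2=[t,T]$. For a curve $\mathrm y=(\mathrm x,\mathrm z)$, set
$$J_i(\mathrm y,\tau)=\max\Big\{\max_{s\in[t,\tau]}G_i(s,\mathrm y(s)),\ \gamma(\tau,\mathrm y(\tau))\Big\}.\tag{4}$$

Let $V_i(t,x,z)$ be the infimum of $J_i$ over $\tau\in\mathcal T_i$ and the trajectories of $\dot{\mathrm y}=F(s,\mathrm x,\alpha)$ from $(x,z)$. These are the value functions of [1]. With $\bar H(s,y,P)=\max_{a\in A}-P\cdot F(s,x,a)$, the HJ equation for $V_1$ is
$$\max\{G_1-V_1,\ \partial_tV_1-\bar H(t,y,D_yV_1)\}=0.\tag{5}$$
The equation for $V_2$ has the same form, with $G_2$, in the region $V_2<\gamma$. These equations motivate the construction, but the proofs do not use them.

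### B. Step-1 Lax formulae

Let $H^*(s,x,\cdot)$ be the convex conjugate of $p\mapsto\bar H(s,y,(p,-1))$. The step-1 formulae of [1] replace $f$ by a new control $-\beta$ and $L$ by $H^*(s,\mathrm x,\beta)$. This turns $\vartheta_i$ into $\varphi_i$ and $V_i$ into $W_i$. We call the resulting curves $\mathrm y$ *step-1 curves*. We write $\varphi_i^\delta$ for the value $\varphi_i$ with the constraint relaxed to $c\le\delta$.

Let $e$ be the unit vector in the $z$ direction. The epigraph of $H^*(s,x,\cdot)$ is $\operatorname{co}(-F(s,x,A))+[0,\infty)e$, so
$$\mathcal F(s,x):=\{-(b,l)\mid l\ge H^*(s,x,b)\}=\operatorname{co}F(s,x,A)-[0,\infty)e.\tag{6}$$
Thus step-1 curves solve $\dot{\mathrm y}\in\operatorname{co}F$. Conversely, each solution of this inclusion lies below a step-1 curve with the same $\mathrm x$, and $J_i$ is nonincreasing in $\mathrm z$. The solutions form a compact set [16]. Hence $W_i\le V_i$, the infimum $W_i$ is attained, and
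$$\varphi_i^\delta(t,x)=\delta+\min\{z\mid W_i(t,x,z)\le\delta\},\qquad\delta\ge0,\tag{7}$$
with $\min\emptyset=+\infty$. As a function of $z$, $W_i$ is nonincreasing and 1-Lipschitz, and $z+W_i$ is bounded below.

**Remark 1.** By Filippov's selection lemma [16], $\vartheta_i=\varphi_i$ when the sets $F(s,x,A)-[0,\infty)e$ are convex. Separate convexity of $f(s,x,A)$ and $L(s,x,A)$, as assumed in [1], is not enough. For example, take $A=[-1,1]$, $f=a$, $L=|1-a^2|$, $g=0$, and $c=|x|$. Then $\vartheta_1(t,0)=T-t$, whereas $\varphi_1(t,0)=0$. We therefore state our results for $V_i$, $W_i$, and $\varphi_i$.

## IV. Step-2 Lax Formulae for the State-Constrained Problems

### A. An exact penalty for the dynamics

Define $d(s,y,v)=\operatorname{dist}(v,\mathcal F(s,x))$. Outside $[t,T]\times\mathcal B$, redefine $d,c,g$ by first projecting $(s,x)$ onto that set. This changes none of the values above. Now $d,G_1,G_2,\gamma$ are globally defined and $K$-Lipschitz. Moreover, $d$ is nonnegative, independent of $z$, and convex in $v$. Any extension of $d,c,g$ with these properties may be used in this section.

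Put $\kappa=2Ke^{KT}$ and $\pi(x,z)=(x,\min\{z,0\})$. Given a curve $\mathrm y$ and a partition $\{t_k\}$, we track $\mathrm y$ by a true trajectory $\hat{\mathrm y}$ with the same initial point. On $[t_k,t_{k+1})$ we apply
$$a_k\in\arg\min_{a\in A}\ \pi\big(\hat{\mathrm y}(t_k)-\mathrm y(t_k)\big)\cdot F(t_k,\hat{\mathrm x}(t_k),a).\tag{8}$$
The next lemma is a one-sided form of the Filippov-Ważewski estimate [16].

**Lemma 1 (Tracking).** Let $\mathrm y$ be a Lipschitz curve on $[t,\tau]$ from $(x,z)$, and let $\mathcal D=\int_t^\tau d(s,\mathrm y,\dot{\mathrm y})\,ds$. For each $\delta>0$ and all sufficiently fine partitions,
$$\max_{[t,\tau]}|\pi(\hat{\mathrm y}-\mathrm y)|\le e^{KT}\mathcal D+\delta,\qquad J_i(\hat{\mathrm y},\tau)\le J_i(\mathrm y,\tau)+\tfrac\kappa2\mathcal D+\delta.\tag{9}$$
In particular, $V_i=W_i$.

**Proof.** See Appendix A.

### B. Characteristics of the smoothed HJ operator

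For $0<\varepsilon\le1$ and a Lipschitz function $h$, the Lasry-Lions regularization [14] is
$$h^\varepsilon(w)=\inf_{w'}\sup_{w''}\Big\{h(w'')-\frac{|w'-w''|^2}{4\varepsilon}+\frac{|w-w'|^2}{2\varepsilon}\Big\}.\tag{10}$$
It commutes with translations and with adding constants.

**Lemma 2 (Smoothing).** Let $h$ be $K$-Lipschitz.

1. We have $h\le h^\varepsilon\le h+K^2\varepsilon$ and $|Dh^\varepsilon|\le K$, and $Dh^\varepsilon$ is $1/\varepsilon$-Lipschitz.
2. If $w=(w_1,w_2)$ and $h$ is convex in $w_2$, then $h^\varepsilon+|w_1|^2/(2\varepsilon)$ is convex in $w$.
3. The value $h^\varepsilon(w)$ depends only on the values of $h$ within distance $6K\varepsilon$ of $w$.

**Proof.** See Appendix B.

Write $\xi=(s,y)$, and let $\chi(v)=K^2-K\sqrt{K^2-|v|^2}$ for $|v|\le K$. Define
$$\Lambda(\xi,v)=\kappa\,d^\varepsilon(\xi,v)+\varepsilon\chi(v),\qquad H^\varepsilon(\xi,P)=\max_{|v|\le K}\{-P\cdot v-\Lambda(\xi,v)\}.\tag{11}$$

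With $r=\partial_tV_1+V_1$, equation (5) reads $\max\{G_1,r-\bar H\}=V_1$. We replace the maximum by $a\oplus b=\varepsilon\log(e^{a/\varepsilon}+e^{b/\varepsilon})$ and set
$$\mathcal H_i(\xi,\eta)=G_i^\varepsilon(\xi)\oplus\big(r-H^\varepsilon(\xi,P)\big),\qquad\eta=(r,P)\in\mathbb R^{n+2}.\tag{12}$$
The *characteristic* with parameter $\theta\in\mathbb R^{n+2}$ is the solution of
$$\xi'=D_\eta\mathcal H_i,\qquad\eta'=-D_\xi\mathcal H_i,\qquad\xi(0)=(t,x,z),\qquad\eta(0)=\theta.\tag{13}$$
Here the derivative is taken in a new variable $\sigma\ge0$. We call the component $s(\sigma)$ of $\xi$ the *clock*.

**Lemma 3 (Regularity).** The maximizer $v$ in (11) is unique, satisfies $|v|<K$, and
$$v=-D_PH^\varepsilon,\qquad P=-D_v\Lambda,\qquad D_\xi H^\varepsilon=-D_\xi\Lambda.\tag{14}$$
The gradient $DH^\varepsilon$ is $\kappa/\varepsilon$-Lipschitz. The vector field in (13) is bounded by $C$ and is $C/\varepsilon$-Lipschitz, and $0<s'<1$.

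**Proof.** See Appendix C.

Thus each $\theta$ determines exactly one characteristic, defined for all $\sigma\ge0$. Its energy $u=\mathcal H_i(\xi(0),\theta)$ is conserved.

For $\tau\in(t,T]$, let $\Theta_\tau$ be the set of $\theta$ whose clock reaches $\tau$, and let $\sigma_\tau$ be the value of $\sigma$ at which it does. Since $s'>0$, the set $\Theta_\tau$ is open and $\sigma_\tau$ is continuous on it. The step-2 objective is
$$\Phi_i^\varepsilon(\theta,\tau)=\max\{u,\gamma(\xi(\sigma_\tau))\}+u(\tau-t)-\int_0^{\sigma_\tau}\eta\cdot\xi'\,d\sigma\tag{15}$$
for $\theta\in\Theta_\tau$, and $+\infty$ otherwise. Its dependence on $(t,x,z)$ is suppressed.

To interpret (15), let $\mathcal Y_\tau$ be the set of $K$-Lipschitz curves on $[t,\tau]$ from $(x,z)$. Let $\psi(a)=-\varepsilon\log(1-e^{a/\varepsilon})$ for $a<0$, and $\psi(a)=+\infty$ otherwise. For $u\in\mathbb R$ and $\mathrm y\in\mathcal Y_\tau$, define the action
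$$S(u,\mathrm y)=\int_t^\tau\big[\Lambda(s,\mathrm y,\dot{\mathrm y})+\psi\big(G_i^\varepsilon(s,\mathrm y)-u\big)\big]ds\ \ge0.\tag{16}$$

**Lemma 4 (Characteristics in physical time).** Let $\theta\in\Theta_\tau$. As functions of $s\in[t,\tau]$, the components $(\mathrm y,P)$ of its characteristic satisfy
$$G_i^\varepsilon<u,\qquad\dot{\mathrm y}=-D_PH^\varepsilon,\qquad\dot P=D_yH^\varepsilon-\psi'(G_i^\varepsilon-u)\,D_yG_i^\varepsilon.\tag{17}$$
Moreover,
$$\sigma_\tau=\tau-t+\int_t^\tau\psi'(G_i^\varepsilon-u)\,ds,\qquad\Phi_i^\varepsilon(\theta,\tau)=\max\{u,\gamma(\tau,\mathrm y(\tau))\}+S(u,\mathrm y).\tag{18}$$
Conversely, each solution $(u,\mathrm y,P)$ of (17) on $[t,\tau]$ with $\mathrm y(t)=(x,z)$ comes from exactly one $\theta\in\Theta_\tau$.

**Proof.** See Appendix D.

**Lemma 5 (Minimizers are characteristics).** Let $\Gamma(u,y)$ be a $C^1$ function. Suppose that $(u,\mathrm y)$ minimizes $\Gamma(u,\mathrm y(\tau))+S(u,\mathrm y)$ over $\mathbb R\times\mathcal Y_\tau$, with a finite value. Then $(u,\mathrm y)$ comes from some $\theta\in\Theta_\tau$. Its characteristic has $\sigma_\tau=\tau-t+\partial_u\Gamma$ and has $P=D_y\Gamma$ at clock time $\tau$, where the derivatives are taken at $(u,\mathrm y(\tau))$.

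**Proof.** See Appendix E.

Because the level $u$ is a decision variable, optimality in $u$ fixes the total mass of the multiplier $\psi'$. This is why no constraint qualification is needed.

### C. Lax formula for Problem 1

Let $\varepsilon_0=\min\{1,T-t\}$. In the next two theorems, $C_0$ is one constant depending only on $K$ and $T$, and $R=C_0+|c(t,x)|+|g(t,x)-z|$.

**Theorem 1 (Step-2 Lax formula for Problem 1).** Under Assumption 1,
$$V_1(t,x,z)=W_1(t,x,z)=\inf_{0<\varepsilon\le\varepsilon_0}\ \min_{\theta\in\mathbb R^{n+2}}\Phi_1^\varepsilon(\theta,T).\tag{19}$$
For each $\varepsilon\in(0,\varepsilon_0]$, the inner minimum is at most $V_1+C_0\varepsilon$. It is attained at some $\theta$ with $|\theta|\le R$ whose characteristic satisfies
$$s=T\quad\text{and}\quad P=0\qquad\text{at }\sigma=T-t+1.\tag{20}$$

**Proof.** See Appendix F.

### D. Lax formula for Problem 2

**Theorem 2 (Step-2 Lax formula for Problem 2).** Under Assumption 1,
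$$V_2(t,x,z)=W_2(t,x,z)=\inf_{0<\varepsilon\le\varepsilon_0}\ \inf_{\theta\in\mathbb R^{n+2},\ \tau\in(t,T]}\Phi_2^\varepsilon(\theta,\tau).\tag{21}$$
For each $\varepsilon\in(0,\varepsilon_0]$, some pair $(\theta,\tau)$ satisfies $\Phi_2^\varepsilon(\theta,\tau)\le V_2+C_0\varepsilon$. It can be chosen with $|\theta|\le R$, $\sigma_\tau\le\tau-t+1$, and $\tau=\min\{t+j\varepsilon,T\}$ for an integer $j\ge1$.

**Proof.** See Appendix F.

Both theorems pass to the constrained values.

**Corollary 1.** Let $z_i^\varepsilon$ be the infimum of those $z$ for which $\Phi_i^\varepsilon(\theta,\tau)\le C_0\varepsilon$ for some $\theta$ and some $\tau\in\mathcal T_i\setminus\{t\}$. Then, for $\varepsilon\le\varepsilon_0$,
$$\varphi_i^{C_0\varepsilon}-C_0\varepsilon\le z_i^\varepsilon\le\varphi_i,\qquad\text{and}\qquad\lim_{\varepsilon\to0}z_i^\varepsilon=\varphi_i\in\mathbb R\cup\{+\infty\}.$$
If $\Phi_i^\varepsilon(\theta,\tau)<0$ for such a pair, then (8) on a sufficiently fine partition gives a piecewise constant control that is feasible for Problem $i$ and has cost less than $z$.

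**Proof.** See Appendix F.

**Remark 2.** By the bounds on $\sigma_\tau$, it suffices to integrate (13) over $[0,T-t+1]$, however often the optimal trajectory meets the constraint. The vector field is defined by the finite-dimensional problems (10) and (11). For general Lipschitz data, (10) may be nonconvex, and we do not claim a polynomial running time.

## V. Convexity Analysis

**Condition 1.** For each $s$, the function $H^*(s,\cdot,\cdot)$ is convex on $\mathcal B\times\mathbb R^n$, and $g(s,\cdot)$ and $c(s,\cdot)$ are convex on $\mathcal B$.

Condition 2 of [1] requires $f=M(s)x+f^a(s,a)$ and $L=L^x(s,x)+L^a(s,a)$, with $L^x,g,c$ convex in $x$. It implies Condition 1, because $H^*$ is then the sum of $L^x$ and a convex function of $b+M(s)x$.

In this section we use an extension that preserves convexity. For $h=d,c,g$, let $\bar s$ be the point of $[t,T]$ nearest to $s$, and replace $h(s,x,\cdot)$ by
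$$\min_{x'\in\mathcal B}\Big\{h(\bar s,x',\cdot)+\tfrac K2|x-x'|\Big\}.\tag{22}$$
By (6), the graph of $\mathcal F(s,\cdot)$ over $\mathcal B$ is convex, so $d$ is jointly convex in $(y,v)$ there. The extension (22) keeps this convexity and that of $c$ and $g$. It also has the properties required in Section IV-A.

**Theorem 3 (Convexity after a change of coordinates).** Suppose that Assumption 1 and Condition 1 hold, and use the extension (22). Fix $i\in\{1,2\}$, $\varepsilon\in(0,\varepsilon_0]$, and $\tau\in(t,T]$.

1. The map $E(\theta)=(u,\mathrm y(\tau))$ is a homeomorphism from $\Theta_\tau$ onto an open convex set, on which $\Phi_i^\varepsilon(E^{-1}(\cdot),\tau)$ is convex. Hence every local minimizer of $\Phi_i^\varepsilon(\cdot,\tau)$ in $\Theta_\tau$ is global.
2. For Problem 1, the $n+2$ equations (20) have exactly one solution $\theta$. It is the unique minimizer of $\Phi_1^\varepsilon(\cdot,T)$.

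**Proof.** See Appendix G.

The proof uses the classical fact that Hamilton's equations are sufficient for optimality in convex problems [17]. For Problem 2, Theorems 2 and 3 leave at most $\lceil T/\varepsilon\rceil$ terminal times to compare. Each gives a problem in $n+2$ variables whose local minimizers are global.

## VI. Numerical Algorithm Using the Lax Formula

This section computes $\varphi_i$ directly, with fewer unknowns and without an ODE solver. We replace the barrier by a quadratic penalty and use a symplectic Euler step [15].

Let $\Delta=(T-t)/N$, $t_k=t+k\Delta$, and $\varepsilon=2\kappa\Delta$, where $N$ is large enough that $\varepsilon<1$. Write $a_+=\max\{a,0\}$ and
$$U_k(y)=\frac1{2\varepsilon}\big(G_i^\varepsilon(t_k,y)-K^2\varepsilon\big)_+^2 .$$
For $p\in\mathbb R^n$, start from $y_0=(x,z)$ and $P_{-1}=\sqrt\varepsilon\,(p,-1)$. For $k=0,\dots,N-1$, solve
$$\begin{aligned}P_k&=P_{k-1}+\Delta\,D_yH^\varepsilon(t_k,y_k,P_k)-DU_k(y_k),\\ v_k&=-D_PH^\varepsilon(t_k,y_k,P_k),\qquad y_{k+1}=y_k+\Delta v_k.\end{aligned}\tag{23}$$
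By Lemma 3, the right side of the first equation is a contraction in $P_k$ with constant $1/2$. The recursion is therefore well defined for every $(p,z)$. Set
$$S_j=\Delta\sum_{k<j}\Lambda(t_k,y_k,v_k)+\sum_{k\le j}U_k(y_k).$$
Taking $z=0$ for Problem 2, define
$$\varphi_{1,N}=\min_{(p,z)\in\mathbb R^{n+1}}\Big\{z+\frac{S_N}{\sqrt\varepsilon}\Big\},\qquad\varphi_{2,N}=\min_{p\in\mathbb R^n}\ \min_{0\le j\le N}\Big\{\gamma^\varepsilon(t_j,y_j)+\frac{S_j}{\sqrt\varepsilon}\Big\}.\tag{24}$$

**Theorem 4 (Convergence of the recursion).** Under Assumption 1, the minima in (24) are attained, and
$$\lim_{N\to\infty}\varphi_{i,N}=\varphi_i(t,x)\in\mathbb R\cup\{+\infty\},\qquad i=1,2.$$
Suppose also that $\varphi_i$ is finite and that $\varphi_i-\varphi_i^\delta\le\lambda\delta$ for some $\lambda\ge0$ and all $\delta\ge0$. Then $|\varphi_{i,N}-\varphi_i|\le C/\sqrt N$ whenever $\varepsilon\le(1+\lambda)^{-2}$.

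**Proof.** See Appendix H.

**Algorithm 1** (Value and control for Problem $i$)

1. Choose $N$, and form $H^\varepsilon$ and $G_i^\varepsilon$.
2. Minimize (24), evaluating the objective by (23). For Problem 1, set $j=N$.
3. Let $\mathrm y$ be the polygon through $y_0,\dots,y_j$.
4. Track $\mathrm y$ by (8), and return the control on $[t,t_j]$.

Appendix H(i) also bounds the quality of the output, even if line 2 misses the minimum. For a sufficiently fine partition in line 4, the constraint violation is at most $S_j+C\varepsilon$, and the cost exceeds the objective value by at most $C\varepsilon$.

## VII. Examples: Moving Gates

Unlike the unconstrained formula of [5], formulae (19) and (21) contain an infimum over $\varepsilon$. Moreover, Lemma 3 only bounds the sensitivity of a characteristic to $\theta$ by $e^{C/\varepsilon}$. This section shows that both features are forced on formulae that generate their curves forward in time.

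Take $t=0$, $x=0$, $f=a$, $L=0$, and $g=T-s$, with $A$ the closed unit ball of $\mathbb R^n$. Let $z=T$ for Problem 1 and $z=0$ for Problem 2. An *instance* consists of an integer $Q\ge1$ and unit vectors $\omega_1,\dots,\omega_Q$. With $\ell=T/(4Q)$ and $s_j=4(j-1)\ell$, its constraint is
$$c(s,x)=|x-m(s)\omega_j|-\rho(s),\qquad s\in[s_j,s_j+4\ell].$$
Here $m$ and $\rho$ interpolate the following values linearly.

| $s-s_j$ | $0$ | $\ell$ | $2\ell$ | $3\ell$ | $4\ell$ |
|---|---|---|---|---|---|
| $m$ | $0$ | $0$ | $2\ell$ | $0$ | $0$ |
| $\rho$ | $0$ | $\ell$ | $0$ | $\ell$ | $0$ |

Moving at unit speed to $2\ell\omega_j$ and back in each block is feasible, and $c(0,0)=0$. Hence $V_i=0$. Every instance satisfies Assumption 1 and Condition 1, with $K=8$ and $\mathcal B$ the ball of radius $T$ about the origin.

A *parametrization* consists of a set $\Xi\subset\mathbb R^k$ and a curve $\mathrm x_\theta:[0,T]\to\mathbb R^n$ for each instance and each $\theta\in\Xi$. It has *lookahead* $\delta$ if $\mathrm x_\theta(s)$ is the same for any two instances whose constraints agree up to time $s+\delta$. A parameter $\theta$ is *$\delta$-good* if some true trajectory $\hat{\mathrm y}$ and some $\tau\in\mathcal T_i$ satisfy
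$$J_i(\hat{\mathrm y},\tau)\le V_i+\delta,\qquad|\hat{\mathrm x}-\mathrm x_\theta|\le\delta\ \text{ on }[0,\tau].$$

**Theorem 5 (Limits of forward parametrizations).** The following hold for either problem.

1. Let $n\ge2$ and let $k$ be any positive integer. Suppose that the lookahead is $0$, and that $\theta\mapsto\mathrm x_\theta(s)$ is locally Lipschitz for each instance and each $s$. Then some instance has no $0$-good parameter.
2. Let $0<\delta\le T/400$, let $\Xi$ be the unit ball, and let the lookahead be $\delta$. If the $\delta$-good parameters of every instance contain a ball of radius $\varrho$, then
$$k\log\frac1\varrho\ \ge\ n\Big\lfloor\frac T{400\delta}\Big\rfloor\log\frac74 .$$
3. For all sufficiently small $\delta$, the characteristics (13) give a parametrization as in part 2, with $k=n+2$ and $\log(1/\varrho)\le C/\delta$. The threshold for $\delta$ and the constant $C$ depend only on $T$.

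**Proof.** See Appendix I.

The quantity $k\log(1/\varrho)$ measures the number of digits needed to specify a good parameter. Parts 2 and 3 show that its optimal order on these examples is $n/\delta$. The counting in part 2 is a continuous version of the string-guessing argument for online algorithms [18].

## VIII. Conclusion and Future Work

Under Assumption 1, both classes of problems have step-2 Lax formulae, obtained from the Hamiltonian flow of the smoothed HJ operator. The error is linear in the smoothing scale. Under Condition 1, local minimizers at fixed scale and terminal time are global. The examples show that forward parametrizations must in general accept a limit and a high sensitivity to their parameters.

The results here are analytical, and Algorithm 1 has not been tested numerically. Other open directions are better sensitivity bounds for smooth data and an extension to zero-sum games.

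## Appendix

### A. Proof of Lemma 1

Let $q=\pi(\hat{\mathrm y}-\mathrm y)$. The function $|\pi|^2/2$ is $C^1$ with gradient $\pi$. Hence, almost everywhere on $[t_k,t_{k+1})$,
$$\tfrac12\tfrac d{ds}|q|^2=q\cdot\big(F(s,\hat{\mathrm x},a_k)-\dot{\mathrm y}\big).$$
The function $s\mapsto q\cdot F(s,\hat{\mathrm x},a)$ is Lipschitz, uniformly in $a$ and in the partition. Given $\nu>0$, rule (8) on a fine partition therefore gives
$$q\cdot F(s,\hat{\mathrm x},a_k)\le\nu+\min_{a\in A}q\cdot F(s,\hat{\mathrm x},a)=\nu+\min_{v\in\mathcal F(s,\hat{\mathrm x})}q\cdot v .$$
The equality follows from (6) and $q\cdot e\le0$.

Take for $v$ the point of $\mathcal F(s,\hat{\mathrm x})$ nearest to $\dot{\mathrm y}$. Since $d$ does not depend on $z$ and $|\hat{\mathrm x}-\mathrm x|\le|q|$,
$$\tfrac12\tfrac d{ds}|q|^2\le\nu+|q|\big(d(s,\mathrm y,\dot{\mathrm y})+K|q|\big).$$
Thus $\zeta=\sqrt{|q|^2+\nu}$ satisfies $\dot\zeta\le\sqrt\nu+d+K\zeta$. Gronwall's inequality gives $|q|\le e^{KT}(\mathcal D+(1+T)\sqrt\nu)$.

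The functions $G_i$ and $\gamma$ are $K$-Lipschitz and nonincreasing in $z$, so
$$J_i(\hat{\mathrm y},\tau)\le J_i(\mathrm y+q,\tau)\le J_i(\mathrm y,\tau)+K\max|q|.$$
Taking $\nu$ small proves (9). Step-1 curves have $\mathcal D=0$, so $V_i\le W_i$. The reverse inequality was noted in Section III. ∎

### B. Proof of Lemma 2

We use the following standard fact [14]. If $h+\lambda|w|^2/2$ is convex and $h-\lambda|w|^2/2$ is concave, then $h$ is differentiable with a $\lambda$-Lipschitz gradient.

(i) Let $\tilde h(w')=\sup_{w''}\{h(w'')-|w'-w''|^2/(4\varepsilon)\}$. A supremum or infimum of translates of a $K$-Lipschitz function, shifted by constants, is $K$-Lipschitz. Hence $\tilde h$ and $h^\varepsilon$ are $K$-Lipschitz. In (10) it then suffices to take $|w''-w'|\le4K\varepsilon$ and $|w'-w|\le2K\varepsilon$, which proves part 3. Choosing $w''=w$ gives $h^\varepsilon\ge h$. Choosing $w'=w$ gives $h^\varepsilon\le\tilde h\le h+K^2\varepsilon$.

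(ii) Let $h$ be convex in $w_2$. Writing $w''=(w_1'',w_2'+\zeta)$ expresses $\tilde h(w')+|w_1'|^2/(4\varepsilon)$ as a supremum of convex functions of $w'$. Hence
$$\tilde h(w')+\frac{|w-w'|^2+|w_1|^2}{2\varepsilon}=\Big[\tilde h(w')+\frac{|w_1'|^2}{4\varepsilon}\Big]+\frac{|w_2-w_2'|^2}{2\varepsilon}+\frac{|w_1-w_1'/2|^2}{\varepsilon}$$
is convex in $(w,w')$. Minimizing over $w'$ proves part 2.

(iii) Part 2 with $w_1=w$ shows that $h^\varepsilon+|w|^2/(2\varepsilon)$ is convex. The function $h^\varepsilon-|w|^2/(2\varepsilon)$ is an infimum of affine functions, so it is concave. This completes part 1. ∎

### C. Proof of Lemma 3

The function $\chi(v)-|v|^2/2$ is convex, and the radial derivative of $\chi$ tends to $+\infty$ as $|v|\to K$. Since $d^\varepsilon$ is Lipschitz and convex in $v$, the maximizer is unique and interior, and $P=-D_v\Lambda$.

By Lemma 2, $H^\varepsilon+\kappa|\xi|^2/(2\varepsilon)$ is a supremum of convex functions of $(\xi,P)$. On the other hand,
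$$H^\varepsilon-\frac{|P|^2+\kappa|\xi|^2}{2\varepsilon}=\max_{|v|\le K}\Big\{-\frac{|P+\varepsilon v|^2}{2\varepsilon}-\kappa\Big(d^\varepsilon+\frac{|\xi|^2}{2\varepsilon}\Big)-\varepsilon\Big(\chi-\frac{|v|^2}2\Big)\Big\}.$$
The expression in braces is jointly concave in $(\xi,P,v)$ by Lemma 2(2), so the left side is concave. Since $\kappa\ge1$, the fact in Appendix B shows that $DH^\varepsilon$ exists and is $\kappa/\varepsilon$-Lipschitz.

With the maximizer $v$ held fixed, $-P\cdot v-\Lambda(\xi,v)$ touches $H^\varepsilon$ from below. This gives the rest of (14), and hence $|DH^\varepsilon|\le C$.

Finally, (13) reads
$$\xi'=w\,(1,-D_PH^\varepsilon),\qquad\eta'=w\,D_\xi H^\varepsilon-(1-w)\,DG_i^\varepsilon,\tag{25}$$
where $w=\big(1+e^{(G_i^\varepsilon+H^\varepsilon-r)/\varepsilon}\big)^{-1}$. The function $w$ takes values in $(0,1)$ and is $C/\varepsilon$-Lipschitz. All factors in (25) are bounded by $C$ and are $C/\varepsilon$-Lipschitz, which proves the last claim. ∎

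### D. Proof of Lemma 4

Write $a=G_i^\varepsilon-u$. The identity $\mathcal H_i=u$ gives $a<0$ and $w=1-e^{a/\varepsilon}=e^{(r-H^\varepsilon-u)/\varepsilon}$. Therefore
$$1/w=1+\psi'(a),\qquad r=u+H^\varepsilon-\psi(a).\tag{26}$$
Dividing (25) by $w$ gives (17) and the formula for $\sigma_\tau$. By (14) and (26),
$$\Lambda+\psi=-P\cdot\dot{\mathrm y}-H^\varepsilon+\psi=u-r-P\cdot\dot{\mathrm y}.$$
Integration gives the second identity in (18).

Conversely, given a solution of (17), define $r$ by (26) and set $\sigma(s)=\int_t^s(1+\psi')$. Then $\mathcal H_i=u$ and $ds/d\sigma=w$. In the derivative of $r$, the terms containing $\dot{\mathrm y}$ and $\dot P$ cancel by (17). What remains is $\dot r=\partial_sH^\varepsilon-\psi'\,\partial_sG_i^\varepsilon$, so (25) holds. The parameter $\theta$ is determined by $u$ and $P(t)$ through (26). ∎

### E. Proof of Lemma 5

(i) *The barrier is not touched.* The function $a(s)=G_i^\varepsilon(s,\mathrm y(s))-u$ is $C$-Lipschitz. It is negative almost everywhere because $S$ is finite. Comparing $u$ with $u+\lambda$ for $\lambda>0$ gives
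$$\int_t^\tau\frac{\psi(a)-\psi(a-\lambda)}\lambda\,ds\le\frac{\Gamma(u+\lambda,\mathrm y(\tau))-\Gamma(u,\mathrm y(\tau))}\lambda .$$
The integrand is nonnegative, so Fatou's lemma gives $\int\psi'(a)\,ds\le\partial_u\Gamma$.

If $a(s_0)=0$ for some $s_0\in[t,\tau]$, then $\psi'(a(s))\ge(e^{C|s-s_0|/\varepsilon}-1)^{-1}$, which is not integrable. Hence $\max a<0$. We may now differentiate in $u$ from both sides, and obtain $\int\psi'(a)\,ds=\partial_u\Gamma$.

(ii) *Hamilton's equations.* Along $\mathrm y$, define
$$P(s)=D_y\Gamma+\int_s^\tau\big(D_y\Lambda+\psi'(a)D_yG_i^\varepsilon\big).$$
For $\tilde{\mathrm y}\in\mathcal Y_\tau$, compare $\mathrm y$ with $\mathrm y+\lambda(\tilde{\mathrm y}-\mathrm y)$. Use the convexity of $\Lambda$ in $v$, divide by $\lambda$, let $\lambda\downarrow0$, and integrate by parts. This gives
$$\int_t^\tau\big[P\cdot\dot{\tilde{\mathrm y}}+\Lambda(s,\mathrm y,\dot{\tilde{\mathrm y}})\big]ds\ \ge\ \int_t^\tau\big[P\cdot\dot{\mathrm y}+\Lambda(s,\mathrm y,\dot{\mathrm y})\big]ds .$$
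Choose $\dot{\tilde{\mathrm y}}=-D_PH^\varepsilon(s,\mathrm y,P)$. By Lemma 3, this is the unique pointwise minimizer of the integrand, so $\dot{\mathrm y}=\dot{\tilde{\mathrm y}}$ almost everywhere. Then $D_y\Lambda=-D_yH^\varepsilon$ by (14), and (17) holds. Lemma 4 finishes the proof. ∎

### F. Proof of Theorems 1 and 2 and Corollary 1

(i) *Lower bound.* Let $\tau\in\mathcal T_i\setminus\{t\}$ and $\theta\in\Theta_\tau$. Along the characteristic, $G_i\le G_i^\varepsilon<u$, and $S\ge\kappa\mathcal D$. By (18) and Lemma 1,
$$\Phi_i^\varepsilon(\theta,\tau)\ \ge\ J_i(\mathrm y,\tau)+\kappa\mathcal D\ \ge\ V_i+\tfrac\kappa2\mathcal D.\tag{27}$$

(ii) *A competitor.* Take a true trajectory $\hat{\mathrm y}$ and $\tau\in\mathcal T_i$ with $J_i(\hat{\mathrm y},\tau)\le V_i+\varepsilon$. For Problem 2, round $\tau$ up to the grid in Theorem 2, which changes $J_2$ by at most $C\varepsilon$. In both cases $\tau-t\ge\varepsilon$.

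Set $\hat u=J_i(\hat{\mathrm y},\tau)+(K^2+1)\varepsilon$. Along $\hat{\mathrm y}$ we have $d=0$, so $\Lambda\le C\varepsilon$. Also $G_i^\varepsilon-\hat u\le-\varepsilon$, so $\psi\le\varepsilon$. Define
$$\Gamma(u,y)=u\quad(i=1),\qquad\Gamma(u,y)=u\oplus\gamma^\varepsilon(\tau,y)\quad(i=2).$$
Since $a\oplus b\le\max\{a,b\}+\varepsilon$, the value of $\Gamma+S$ at $(\hat u,\hat{\mathrm y})$ is at most $V_i+C\varepsilon$.

(iii) *A minimizer.* The set $\mathcal Y_\tau$ is compact in the uniform topology. The first term of $S$ is lower semicontinuous, because $\Lambda$ is continuous, Lipschitz in $y$, and convex in $v$. The second term is lower semicontinuous in $(u,\mathrm y)$ by Fatou's lemma. Whenever $S$ is finite, $G_i^\varepsilon(t,x,z)\le u\le\Gamma$, so $u$ is bounded on sublevel sets. Hence $\Gamma+S$ has a minimizer.

By Lemma 5, the minimizer comes from some $\theta\in\Theta_\tau$. For Problem 1, $\gamma\le G_1<u$ on every characteristic, so $\Phi_1^\varepsilon=u+S$. Thus $\theta$ minimizes $\Phi_1^\varepsilon(\cdot,T)$, and Lemma 5 gives (20). For Problem 2, $\Phi_2^\varepsilon\le\Gamma+S$ and $\partial_u\Gamma\le1$. In both cases,
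$$\Phi_i^\varepsilon(\theta,\tau)\le V_i+C\varepsilon,\qquad\sigma_\tau\le\tau-t+1.$$
Together with (27) and Lemma 1, this proves (19) and (21).

(iv) *Size of $\theta$.* On $[0,\sigma_\tau]$, both $\xi$ and $\eta$ vary by at most $C$, by Lemma 3. At the end, $|P|=|D_y\Gamma|\le K$, so $|P|\le C$ throughout. Since $d(\xi(0),v)\le2K$ for $|v|\le K$, definition (11) gives $|H^\varepsilon|\le C$ along the characteristic.

Next, $\psi=\varepsilon\log(1+\psi')\le\varepsilon\psi'$, so $\int\psi\,ds\le\varepsilon\le\tau-t$. Thus $\psi\le1$ at some time. By (26), $|r-u|\le C$ at that time, and hence throughout. Finally,
$$c(t,x)\le u\le V_i+C\varepsilon\le G_1(t,x,z)+C.$$
This gives $|\theta|\le R$ for a suitable $C_0$.

(v) *Corollary 1.* The set defining $z_i^\varepsilon$ contains $\{z\mid W_i\le0\}$ and is contained in $\{z\mid W_i\le C_0\varepsilon\}$. The two inequalities follow from (7). If $\bar z<\varphi_i$, then $W_i(t,x,\bar z)>0$, so $z_i^\varepsilon\ge\bar z$ for small $\varepsilon$. This gives the limit. The last claim follows from (27) and (9). ∎

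### G. Proof of Theorem 3

By Lemma 2(2) with $w_1=s$, the function $\Lambda$ is convex in $(y,v)$ and $G_i^\varepsilon$ is convex in $y$. Since $\psi$ is convex and nondecreasing, $S$ is convex in $(u,\mathrm y)$.

(i) *A tangent inequality.* Let $(u,\mathrm y,P)$ solve (17), and let $\mu=\int\psi'\,ds$. By (14) and (17), $D_v\Lambda=-P$ and $D_y\Lambda+\psi'D_yG_i^\varepsilon=-\dot P$. Integrating the tangent inequality for the integrand of (16) gives, for all $(\tilde u,\tilde{\mathrm y})\in\mathbb R\times\mathcal Y_\tau$,
$$S(\tilde u,\tilde{\mathrm y})\ge S(u,\mathrm y)-\mu(\tilde u-u)-P(\tau)\cdot\big(\tilde{\mathrm y}(\tau)-\mathrm y(\tau)\big).\tag{28}$$
Equality forces $\tilde{\mathrm y}=\mathrm y$, by strict convexity of $\chi$. It then forces $\tilde u=u$, by strict convexity of $\psi$.

(ii) *$E$ is a homeomorphism onto an open set.* Suppose that two parameters have the same image. Applying (28) in both directions shows that their curves coincide. Their costates then coincide by (14), and the parameters coincide by Lemma 4. So $E$ is a continuous injection of an open subset of $\mathbb R^{n+2}$ into $\mathbb R^{n+2}$. The claim follows from invariance of domain.

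(iii) *The image is convex.* Define
$$\bar S(u,b)=\inf\{S(u,\mathrm y)\mid\mathrm y\in\mathcal Y_\tau,\ \mathrm y(\tau)=b\}.$$
This function is convex and nonnegative. The infimum is attained when finite, as in Appendix F(iii). Let $\Omega$ be the interior of its domain, which is convex. The image of $E$ is open and lies in the domain, so it lies in $\Omega$.

Conversely, let $(u,b)\in\Omega$, and let $\mathrm y$ attain $\bar S(u,b)$. Choose a subgradient of $\bar S$ at $(u,b)$, and let $\Gamma$ be the linear function whose gradient is its negative. Then $(u,\mathrm y)$ minimizes $\Gamma+S$. By Lemma 5, $(u,b)$ is in the image of $E$.

(iv) *Conclusion.* By (18) and (28),
$$\Phi_i^\varepsilon(E^{-1}(u,b),\tau)=\max\{u,\gamma(\tau,b)\}+\bar S(u,b),$$
which is convex. This proves part 1.

For part 2, Theorem 1 provides a solution of (20). Any solution has $\mu=1$, by (18), and $P=0$ at time $T$. By (28) and its equality case, its pair $(u,\mathrm y)$ is the unique minimizer of $u+S$. Since $\Phi_1^\varepsilon=u+S$ and $E$ is injective, part 2 follows. ∎

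### H. Proof of Theorem 4

First regard the objectives in (24) as functions of arbitrary velocities $|v_k|\le K$, with $y_{k+1}=y_k+\Delta v_k$. The other variable is $z$ for Problem 1, where $j=N$, and $j$ for Problem 2. Let $I_N$ be the infimum of this larger problem.

(i) *Lower bound.* Let $\mathrm y$ be the polygon through $y_0,\dots,y_j$. Lipschitz continuity and the inequality $a\le a_+^2/(2\varepsilon)+\varepsilon/2$ give
$$\kappa\mathcal D\le\Delta\sum_{k<j}\Lambda(t_k,y_k,v_k)+C\varepsilon,\qquad\max_{[t,t_j]}G_i\le\sum_{k\le j}U_k(y_k)+C\varepsilon .$$
For Problem 1, put $\tilde z=z$. For Problem 2, put $\tilde z=\gamma^\varepsilon(t_j,y_j)$ and translate the polygon by $\tilde ze$. The translation leaves $d$ and $c$ unchanged and makes the final value of $\gamma$ nonpositive.

In both cases, Lemma 1 gives a true trajectory from $(x,\tilde z)$ with $J_i\le S_j+C\varepsilon$. Since $S_j\ge0$, the objective is at least
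$$\tilde z+\varepsilon^{-1/2}\,V_i(t,x,\tilde z)_+-C\sqrt\varepsilon.\tag{29}$$

Fix $\bar z<\varphi_i$, so that $\nu=V_i(t,x,\bar z)>0$. Let $-M_0$ be a lower bound for $z+V_i(t,x,z)$. If $\tilde z\ge\bar z$, then (29) is at least $\bar z-C\sqrt\varepsilon$. Otherwise, it is at least $-M_0+(\varepsilon^{-1/2}-1)\nu-C\sqrt\varepsilon$. Hence $\liminf I_N\ge\varphi_i$.

Under the additional hypothesis, put $\delta=V_i(t,x,\tilde z)_+$. By (7), $\tilde z+\delta\ge\varphi_i^\delta\ge\varphi_i-\lambda\delta$. Thus (29) is at least $\varphi_i-C\sqrt\varepsilon$ when $\varepsilon^{-1/2}\ge1+\lambda$.

(ii) *Upper bound.* Suppose that $\varphi_i<\infty$, and sample an optimal step-1 curve at the times $t_k$. For Problem 1, start it at $z=\varphi_1$. For Problem 2, start it at $z=0$ and round its terminal time down to $t_j$. Then every $U_k(y_k)$ with $k\le j$ vanishes. Jensen's inequality gives
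$$d(t_k,y_k,v_k)\le\frac1\Delta\int_{t_k}^{t_{k+1}}d(t_k,y_k,\dot{\mathrm y}(s))\,ds\le C\Delta .$$
Hence $S_j\le C\varepsilon$ and $I_N\le\varphi_i+C\sqrt\varepsilon$.

(iii) *Reduction to (23).* The infimum $I_N$ is attained, because the velocities lie in a compact set and (29) is coercive in $\tilde z$ for $\varepsilon<1$. At a minimizer, define for $k=-1,\dots,j-1$
$$P_k=\Delta\sum_{k<l<j}D_y\Lambda(t_l,y_l,v_l)+\sum_{k<l\le j}DU_l(y_l)+\bar P .$$
Here $\bar P=0$ for Problem 1, and $\bar P=\sqrt\varepsilon\,D_y\gamma^\varepsilon(t_j,y_j)$ for Problem 2.

Multiply the objective by $\sqrt\varepsilon$. As a function of $v_k$, it is the convex function $\Delta\Lambda(t_k,y_k,\cdot)$ plus a $C^1$ function whose gradient at the minimizer is $\Delta P_k$. Hence $v_k$ minimizes $P_k\cdot v+\Lambda(t_k,y_k,v)$ over $|v|\le K$. By (14), the recursion (23) holds for $0\le k<j$.

It remains to show that $P_{-1}\cdot e=-\sqrt\varepsilon$. For Problem 1, this is stationarity in $z$. For Problem 2, it holds because $\Lambda$ and $U_l$ do not depend on $z$, while $\partial_z\gamma^\varepsilon=-1$. The minimizer is therefore generated by some $p$, and $\varphi_{i,N}=I_N$. ∎

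### I. Proof of Theorem 5

Let $0\le\delta\le\ell/100$, and let $\theta$ be $\delta$-good. Then $\tau\ge T-\delta$, and in each block
$$|\hat{\mathrm x}(s_j)|\le\delta,\qquad|\hat{\mathrm x}(s_j+2\ell)-2\ell\omega_j|\le\delta.$$
The speed is at most one, so $\hat{\mathrm x}(s_j+\ell)$ is within $\ell+\delta$ of both $0$ and $2\ell\omega_j$. By the parallelogram law, it is within $\sqrt{2\ell\delta+\delta^2}$ of $\ell\omega_j$. Therefore
$$|\mathrm x_\theta(s_j+\ell-\delta)-\ell\omega_j|\le\sqrt{2\ell\delta+\delta^2}+2\delta<\ell/4.\tag{30}$$
Up to time $s_j+\ell$, the constraint does not involve $\omega_j,\dots,\omega_Q$. With lookahead $\delta$, the point $\mathrm x_\theta(s_j+\ell-\delta)$ does not depend on these vectors either.

(i) *Part 1.* We use a consequence of Eilenberg's inequality [19, 2.10.25]. Let a subset of $\mathbb R^k$ have zero $l$-dimensional Hausdorff measure, where $l\ge1$. Then almost every level set of a real locally Lipschitz function on it has zero $(l-1)$-dimensional measure.

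Take $Q=k+1$ and $\Xi_0=\Xi$, which has zero $(k+1)$-dimensional measure. Suppose that $\omega_1,\dots,\omega_{j-1}$ have been chosen. Apply the statement above to the first coordinate of $\mathrm x_\theta(s_j+\ell)$ on $\Xi_{j-1}$. Since $n\ge2$, the first coordinate of $\ell\omega_j$ can take any value in $[-\ell,\ell]$. We can therefore choose $\omega_j$ so that
$$\Xi_j=\{\theta\in\Xi_{j-1}\mid\mathrm x_\theta(s_j+\ell)=\ell\omega_j\}$$
has zero $(k+1-j)$-dimensional measure. Then $\Xi_{k+1}$ is empty. By (30) with $\delta=0$, it contains every $0$-good parameter.

(ii) *Part 2.* Take $Q=\lfloor T/(400\delta)\rfloor$, so that $\delta\le\ell/100$. Let $Z$ be a maximal set of unit vectors at mutual distances at least $1/2$. For each unit vector $\omega'$, some $\omega\in Z$ has $\omega\cdot\omega'\ge7/8$. The ball of radius $4/7$ about $4\omega/7$ then contains both $0$ and $\omega'$. These balls thus cover the unit ball, and comparing volumes gives $|Z|\ge(7/4)^n$.

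Consider two different instances in $Z^Q$. Applying (30) in the first block where they differ shows that no parameter is $\delta$-good for both. Hence $\Xi$ contains $|Z|^Q$ disjoint balls of radius $\varrho$, and $|Z|^Q\varrho^k\le1$.

(iii) *Part 3.* Use the projection extension of Section IV-A. On these instances $R\le C$. For $|\theta|\le R+1$, follow (13) for $\sigma\in[0,T+1]$. Let $\mathrm x_\theta(s)$ be the $x$-component at clock time $s$, held constant after the last clock time. This curve is $K$-Lipschitz. By Lemma 2(3), and because the clock increases, the lookahead is $6K\varepsilon$.

Let $(\theta_*,\tau)$ be the pair from Theorem 1 or 2. By (27), its curve has $\mathcal D\le C\varepsilon$ and $J_i\le V_i+C\varepsilon$. Lemma 1 shows that $\theta_*$ is $C\varepsilon$-good. Lemma 3 and Gronwall's inequality give
$$\max_{\sigma\le T+1}|\xi_\theta(\sigma)-\xi_{\theta_*}(\sigma)|\le e^{C/\varepsilon}|\theta-\theta_*|.$$
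This bounds the differences of both the positions and the clocks. Since $\sigma_\tau\le T+1$ for $\theta_*$, it follows that
$$|\mathrm x_\theta-\mathrm x_{\theta_*}|\le(1+K)e^{C/\varepsilon}|\theta-\theta_*|\quad\text{on }[0,\tau].$$
After enlarging $C$, every $\theta$ within $e^{-C/\varepsilon}$ of $\theta_*$ is $C\varepsilon$-good. Take $\varepsilon=\delta/C$ with $C\ge6K$, and rescale the parameter ball to unit radius. ∎

## References

[1] D. Lee and C. J. Tomlin, "Lax formulae for efficiently solving two classes of state-constrained optimal control problems," arXiv:2109.00140, 2021.

[2] M. Bardi and L. C. Evans, "On Hopf's formulas for solutions of Hamilton-Jacobi equations," *Nonlinear Anal.*, vol. 8, pp. 1373–1381, 1984.

[3] E. N. Barron and R. Jensen, "Hopf formulas for nonlinear obstacle problems," *Minimax Theory Appl.*, vol. 5, pp. 181–198, 2020.

[4] Y. T. Chow, J. Darbon, S. Osher, and W. Yin, "Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton-Jacobi equations," arXiv:1704.02524, 2017.

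[5] I. Yegorov and P. Dower, "Perspectives on characteristics based curse-of-dimensionality-free numerical approaches for solving Hamilton-Jacobi equations," arXiv:1711.03314, 2017.

[6] D. Lee and C. J. Tomlin, "A computationally efficient Hamilton-Jacobi-based formula for state-constrained optimal control problems," arXiv:2106.13440, 2021.

[7] Y. Kim and I. Yang, "On representation formulas for optimal control: A Lagrangian perspective," arXiv:2204.02050, 2022.

[8] D. Lee and C. J. Tomlin, "Efficient computation of state-constrained reachability problems using Hopf-Lax formulae," *IEEE Trans. Autom. Control*, vol. 68, pp. 6481–6495, 2023.

[9] M. S. Aronna, F. Bonnans, and B. S. Goh, "Well-posedness of the shooting algorithm for control-affine problems with a scalar state constraint," arXiv:2210.08049, 2022.

[10] P. Malisani, "Interior point methods in optimal control," arXiv:2309.01425, 2023.

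[11] A. Altarovici, O. Bokanowski, and H. Zidani, "A general Hamilton-Jacobi framework for non-linear state-constrained control problems," *ESAIM Control Optim. Calc. Var.*, vol. 19, pp. 337–357, 2013.

[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[14] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, pp. 257–266, 1986.

[15] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed. Springer, 2006.

[16] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[17] R. T. Rockafellar, "Generalized Hamiltonian equations for convex problems of Lagrange," *Pacific J. Math.*, vol. 33, pp. 411–427, 1970.

[18] H.-J. Böckenhauer, J. Hromkovič, D. Komm, S. Krug, J. Smula, and A. Sprock, "The string guessing problem as a method to prove lower bounds on the advice complexity," *Theoret. Comput. Sci.*, vol. 554, pp. 95–108, 2014.

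[19] H. Federer, *Geometric Measure Theory*. Springer, 1969.
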